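\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\KM}{\mathsf T}
\newcommand{\OT}{\mathsf T_{\mathrm{OT}}}
\newcommand{\sC}{\mathsf C}
\newcommand{\sD}{\mathsf D}
\newcommand{\sd}{\mathsf d}
\newcommand{\se}{\mathsf e}
\newcommand{\sR}{\mathsf R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\deq}{\coloneqq}
\renewcommand{\phi}{\varphi}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
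\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp weak stability of the Kim--Milman flow map\\ for arbitrary targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a sufficiently regular target, the Kim--Milman flow map is known to be nearly Lipschitz from $W_2$ to $L^2$. This fails already for a target with two atoms. We show that near-Lipschitz stability holds at \emph{every} target for the covariances between Lipschitz functions of the input and of the output of the map. The loss is the square root of the rate--distortion function of one target, and the constant is universal. For targets in the unit ball we determine the modulus of continuity up to universal constants, in every dimension $d\ge 2$. On targets with $N$ atoms, the best Lipschitz constant has order $\sqrt{\log N}$, whereas for optimal transport maps it is at least of order $N$.
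\end{abstract}

\section{Introduction}

Write $\gamma$ for the standard Gaussian measure on $\R^d$. By reversing a heat flow, \citet{KM12} constructed a map $\KM^\mu$ that pushes $\gamma$ forward to a given target $\mu$. It is also the map computed by an ideal deterministic diffusion sampler \citep{Song21}, so we call $Z\sim\gamma$ the \emph{seed} and $\KM^\mu(Z)$ the \emph{sample}. \citet*{CEP26} showed that the map exists whenever $\mu$ has a finite second moment. They also proved that
\begin{equation}\label{eq:cep}
\|\KM^\mu-\KM^\nu\|_{L^2(\gamma)}\le c(\mu)\,W_2(\mu,\nu)\log\Bigl(2+\frac{c'(\mu)}{W_2(\mu,\nu)}\Bigr)
\end{equation}
under a regularity condition on $\mu$ which forces $\KM^\mu$ to be Lipschitz.

Some such condition is needed for \eqref{eq:cep}. If $\mu=\frac12(\delta_e+\delta_{-e})$ for a unit vector $e$, then $\KM^\mu(z)=\operatorname{sign}\langle e,z\rangle\,e$. Turning $e$ by a small angle $\alpha$ moves the target by at most $\alpha$, and the map by order $\sqrt\alpha$. Here, however, the large changes are confined to a thin wedge of seeds, and the statistical dependence of the sample on the seed hardly changes. We ask whether this dependence is nearly Lipschitz in the target on the whole domain of the map, with no regularity assumption.

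To make the question precise, for maps $T,T'\in L^2(\gamma;\R^d)$ set
\begin{equation}\label{eq:d}
\sd(T,T')\deq\sup_{f,g}\,\bigl|\Cov\bigl(f(Z),g(T(Z))\bigr)-\Cov\bigl(f(Z),g(T'(Z))\bigr)\bigr|\,,
\end{equation}
where $f,g:\R^d\to\R$ range over $1$-Lipschitz functions. The Gaussian Poincar\'e inequality gives $\sd(T,T')\le\|T-T'\|_{L^2(\gamma)}$, and $\sd(T,T')=0$ only if $T-T'$ is a.e.\ constant. The answer involves Shannon's rate--distortion function
\[
\sR_\mu(\eps)\deq\inf\bigl\{I(X;\widetilde X)\,:\,X\sim\mu,\ \E|X-\widetilde X|^2\le\eps^2\bigr\}\,,
\]
where $I$ is mutual information. As $\eps\searrow0$, it grows at most like $d\log(1/\eps)$.

\begin{theorem}[See Theorems~\ref{thm:main} and~\ref{thm:sharp}]\label{thm:intro}
There is a universal constant $C$ such that, in every dimension and for all $\mu\ne\nu$ with finite second moments,
\[
\sd(\KM^\mu,\KM^\nu)\le C\,W_2(\mu,\nu)\,\sqrt{1+\sR_\mu\bigl(W_2(\mu,\nu)\bigr)}\,.
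\]
For $d\ge2$ and $0<\eps\le d^{-1/2}$, the supremum of $\sd(\KM^\mu,\KM^\nu)$ over targets in the unit ball with $W_2(\mu,\nu)\le\eps$ is, up to universal constants,
\[
\eps\,\sqrt{d\,\log\Bigl(e+\frac1{\eps\sqrt d}\Bigr)}\,.
\]
\end{theorem}

As in \eqref{eq:cep}, the loss depends on only one of the two targets. The distance $\sd$ is weaker than the $L^2$ distance, so Theorem~\ref{thm:intro} does not contain \eqref{eq:cep}. Our lower bound uses irregular targets, and does not decide whether the logarithm in \eqref{eq:cep} is needed.

The weakness of $\sd$ does not by itself account for the result. Optimal transport maps are at best $\frac12$-H\"older stable in the same distance. On targets with $N$ atoms their Lipschitz constant is at least of order $N$, against $\sqrt{\log N}$ for the Kim--Milman map (Section~\ref{sec:ot}).

The proof of \eqref{eq:cep} compares trajectories as they flow towards the targets, and this is where it needs regularity. We only use a Lipschitz bound for the flow in the opposite direction, which holds for every target. Along a Wasserstein geodesic, we bound the derivative of a covariance by an integral, over noise levels, of a product of two factors. The first measures what is learned at that level about the velocity of the geodesic, and the second what is learned about $g$. Both are square integrable, with norms controlled by $W_2(\mu,\nu)$ and by the square root of a mutual information. For the lower bound we build Cantor-type targets on which all noise levels contribute with the same sign.

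\section{Notation, preliminaries, and related work}

We write $\cP_2(\R^d)$ for the probability measures with finite second moment, $|\cdot|$ for the Euclidean norm of a vector, matrix, or tensor, and $\|A\|_2\deq(\E|A|^2)^{1/2}$. The Jacobian of a vector field is $(\nabla F)_{ij}=\partial_jF_i$. The heat semigroup is $P_t\phi(y)\deq\E\phi(y+B_t)$, where $B$ is a standard Brownian motion, always independent of the target variables. We abbreviate
\[
\sC^\mu(f,g)\deq\Cov\bigl(f(Z),g(\KM^\mu(Z))\bigr)\,.
\]

\subsection{The map in heat time}

Let $\xi\sim\mu$ and $Y_t\deq\xi+B_t$, and let $p_t$ be the density of $Y_t$. With $\bar x_t(y)\deq\E[\xi\mid Y_t=y]$, Tweedie's identities read
\begin{equation}\label{eq:tweedie}
\nabla\log p_t(y)=\frac{\bar x_t(y)-y}{t}\,,\qquad
H_t(y)\deq\nabla^2\log p_t(y)=\frac{\Cov(\xi\mid Y_t=y)}{t^2}-\frac It\succeq-\frac It\,.
\end{equation}
After a change of space and time, the Kim--Milman flow is the flow of
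\begin{equation}\label{eq:ode}
\dot y_t=-\tfrac12\,\nabla\log p_t(y_t)\,.
\end{equation}
The next lemma contains all that we use about its construction. It follows from the existence theory of \citet{CEP26}; see Appendix~\ref{app:flow}.

\begin{lemma}\label{lem:flow}
The mapping $\mu\mapsto\KM^\mu$ is continuous from $(\cP_2(\R^d),W_2)$ to $L^2(\gamma)$. If $\mu$ is finitely supported, there are solutions $t\mapsto\Phi_t(z)$ of \eqref{eq:ode} on $(0,\infty)$ such that $(\Phi_t)_\sharp\gamma=p_t$, $\Phi_t\to\KM^\mu$ in $L^2(\gamma)$ as $t\searrow0$, and
\begin{equation}\label{eq:integral}
\frac{\Phi_t(z)}{\sqrt t}=z+\int_t^\infty\bar x_s(\Phi_s(z))\,\frac{\mathrm ds}{2s^{3/2}}\,.
\end{equation}
\end{lemma}

Thanks to the continuity, \emph{all our computations are carried out for finitely supported targets}. In this case the posterior weights of the atoms are normalized exponentials of affine functions of $y$, and the vector field in \eqref{eq:ode} has bounded spatial derivatives of every positive order, locally uniformly in $t>0$. The functions that we differentiate below are therefore smooth, with derivatives of polynomial growth in $y$, locally uniformly in time and in the positions of the atoms. Since $p_t$ has Gaussian tails, we may differentiate under integrals and integrate by parts.

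\subsection{Calculus along the flow}

\subsubsection{Differential identities}

Let $\Phi_{\tau\gets t}$ be the flow of \eqref{eq:ode} from time $t$ to time $\tau$. It pushes $p_t$ to $p_\tau$. By \eqref{eq:tweedie}, two solutions satisfy $\frac{\mathrm d}{\mathrm dt}|y_t-y_t'|^2\le|y_t-y_t'|^2/t$, so
\begin{equation}\label{eq:lip}
\Phi_{\tau\gets t}\ \text{is $\sqrt{\tau/t}$-Lipschitz for }\tau\ge t\,.
\end{equation}
Let $\|\cdot\|_t$ be the norm of $L^2(p_t)$. The adjoint of the gradient in this space and the derivative along the flow are
\[
\nabla^*F\deq-\nabla\cdot F-\langle\nabla\log p_t,F\rangle\,,\qquad
\sD\phi\deq\partial_t\phi-\tfrac12\,\langle\nabla\log p_t,\nabla\phi\rangle\,.
\]
The operator $\nabla^*$ acts on matrices row by row, and $\sD$ acts componentwise. We often omit the time index. From the definitions,
\begin{equation}\label{eq:D}
\sD\phi=(\partial_t+\tfrac12\Delta)\phi+\tfrac12\,\nabla^*\nabla\phi\,,\qquad
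\sD\nabla\phi=\nabla\sD\phi+\tfrac12\,H\nabla\phi\,.
\end{equation}
Since $\partial_t(\phi_t\circ\Phi_t)=(\sD\phi)_t\circ\Phi_t$, we also have
\begin{equation}\label{eq:transport}
\frac{\mathrm d}{\mathrm dt}\int\phi\,p_t=\int(\sD\phi)\,p_t\,,\qquad
\|\phi_t\circ\Phi_t-\phi_\tau\circ\Phi_\tau\|_{L^2(\gamma)}\le\int_t^\tau\|\sD\phi\|_s\dd s\,.
\end{equation}

\begin{lemma}
For a time-dependent vector field $F$,
\begin{align}
\nabla\nabla^*F&=-HF+\nabla^*\bigl((\nabla F)^{\top}\bigr)\,,\label{eq:comm}\\
\|\nabla^*F\|_t^2&\le t^{-1}\,\|F\|_t^2+\|\nabla F\|_t^2\,,\label{eq:bochner}\\
\sD\nabla^*F&=\nabla^*\bigl(\sD F+\tfrac12HF\bigr)\,.\label{eq:Ddiv}
\end{align}
The inequality \eqref{eq:bochner} also holds for matrix fields.
\end{lemma}

\begin{proof}
Differentiating the definition of $\nabla^*$ gives \eqref{eq:comm}. Pairing it with $F$ yields
\[
\|\nabla^*F\|_t^2=\int\bigl\{-\langle F,HF\rangle+\tr\bigl((\nabla F)^2\bigr)\bigr\}\,p_t\,,
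\]
and \eqref{eq:bochner} follows from \eqref{eq:tweedie}. For matrices, sum over the rows. Finally, let $\sD\phi=0$ and differentiate $\int\phi\,(\nabla^*F)\,p_t=\int\langle\nabla\phi,F\rangle\,p_t$ in time. By \eqref{eq:D} and \eqref{eq:transport},
\[
\int\phi\,(\sD\nabla^*F)\,p_t=\int\langle\nabla\phi,\sD F+\tfrac12HF\rangle\,p_t\,.
\]
At any given time $\phi$ can be an arbitrary test function, which proves \eqref{eq:Ddiv}.
\end{proof}

\subsubsection{Estimation errors}

Let $A$ be a finitely valued random variable or vector, with $(A,\xi)$ independent of $B$. Define
\[
a_t(y)\deq\E[A\mid Y_t=y]\,,\qquad \se_A(t)\deq\E|A-a_t(Y_t)|^2\,.
\]
For any function $\phi$,
\begin{equation}\label{eq:ratio}
\partial_t(\phi\,p_t)=\tfrac12\,\Delta(\phi\,p_t)\quad\Longrightarrow\quad\sD\phi=-\tfrac12\,\nabla^*\nabla\phi\,.
\end{equation}
This applies to $\phi=a$. Also, $a_s(Y_s)=\E[a_t(Y_t)\mid Y_s]$ for $s\ge t$. Consequently,
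\begin{equation}\label{eq:mmse}
\se_A'(t)=\|\nabla a_t\|_t^2\,,\qquad\E|a_s(Y_s)-a_t(Y_t)|^2=\se_A(s)-\se_A(t)\,.
\end{equation}
We will use the I--MMSE formula of \citet{GSV05}, which in this notation states
\begin{equation}\label{eq:immse}
I(\xi;Y_t)=\frac12\int_t^\infty\se_\xi(s)\,\frac{\mathrm ds}{s^2}\,.
\end{equation}

\subsection{Related work}\label{sec:related}

\paragraph{Stability of the Kim--Milman map.}
Let $(q_s^\mu)_{s\ge0}$ be the Ornstein--Uhlenbeck flow of $\mu$. The usual regularity condition is
\begin{equation}\label{theta}\tag{$\Theta$}
\nabla^2\log\frac{q_s^\mu}{\gamma}\preceq\theta_sI\,,\qquad\sup_{t\ge0}\int_t^\infty\theta_s\dd s<\infty\,,
\end{equation}
which makes $\KM^\mu$ Lipschitz \citep{KM12,MS23}. In this setting, \citet{CPZ25} bounded $\|\KM^\mu-\KM^\nu\|_{L^2(\gamma)}^2$ by a relative Fisher information. \citet{CEP26} replaced it by the relative entropy, and proved \eqref{eq:cep} when the integrals of $\theta$ over intervals are bounded above. We take from their proof the idea of stopping the flow at a time that depends on $W_2(\mu,\nu)$. For singular targets, convergence of the trajectories is studied by \citet{Wan25} and \citet{LZ25}, and \citet{Briq26} observe numerically that the flow of a finite dataset is robust to pruning. We have not found in the literature a quantitative stability bound for $\KM^\mu$ that covers all targets.

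\paragraph{Stability of optimal transport.}
Let $\OT^\mu=\nabla\psi_\mu$ be the optimal map from $\gamma$ to $\mu$, with $\psi_\mu$ convex and $\int\psi_\mu\dd\gamma=0$. For compactly supported measures, \citet{Gigli11} proved $\frac12$-H\"older stability in $L^2$ when one of the optimal maps is Lipschitz. Without regularity, the sharp exponent for bounded targets is now known to be $\frac13$. This is due to \citet{OpenAI26} for uniform sources on convex bodies; see \citet{LM26}, \citet{Ruan26}, and \citet{WW26} for log-concave sources. The closest analogue of our result is the linear stability of potentials,
\begin{equation}\label{eq:potentials}
\|\psi_\mu-\psi_\nu\|_{L^2(\gamma)}\le W_2(\mu,\nu)\qquad\text{for all }\mu,\nu\in\cP_2(\R^d)\,,
\end{equation}
proved independently by \citet{LM26} and \citet[Theorem~1.1]{Ruan26}. It is a weak stability estimate for $\OT^\mu$, and it controls the covariances in \eqref{eq:d} when $g$ is linear. The Kim--Milman map is not a gradient in general. Section~\ref{sec:ot} compares the two maps.

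\paragraph{Techniques.}
Bounding a bilinear form by two square functions along a heat flow is the method of Littlewood--Paley theory \citep{Stein70}. The cancellation in \eqref{eq:divcurl} below is of div--curl type \citep[cf.][]{CLMS93}. The bound \eqref{eq:lip} and the Bochner identity behind \eqref{eq:bochner} are standard, as are the information inequalities and the greedy construction of codes that we use.

\section{Main results}

\subsection{Smoothed conditional expectations}

We will need second derivatives of $a_t$, with bounds that involve neither the dimension nor the regularity of the target. To obtain them, we estimate $A$ from a noisier observation and then average out the added noise. Set
\[
\hat a_t\deq\frac1t\int_{2t}^{3t}P_{s-t}a_s\dd s\,,\qquad\kappa_A(t)\deq\sqrt{\se_A(3t)-\se_A(t)}\,.
\]
Jensen's inequality gives $\|\hat a_t\|_t\le\|A\|_2$. By \eqref{eq:mmse} and Tonelli's theorem,
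\begin{equation}\label{eq:sum}
\int_0^\infty\|\nabla a_t\|_t^2\dd t\le\|A\|_2^2\,,\qquad
\int_0^\infty\kappa_A(t)^2\,\frac{\mathrm dt}t\le(\log3)\,\|A\|_2^2\,.
\end{equation}

\begin{lemma}\label{lem:smooth}
For $t>0$, with $\kappa=\kappa_A(t)$,
\[
\|\hat a-a\|_t\le\kappa\,,\qquad\|\nabla\hat a\|_t\le\frac{\kappa}{\sqrt t}\,,\qquad
\|\nabla^2\hat a\|_t\le\frac{\sqrt2\,\kappa}{t}\,,\qquad\|\sD\hat a\|_t\le\frac{7\kappa}t\,.
\]
\end{lemma}

\begin{proof}
Let $0<r\le t$ and $s\in[2t,3t]$. For $G\sim\gamma$, Bessel's inequality for the Hermite expansion reads
\[
|\E\phi(G)|^2+|\E\nabla\phi(G)|^2+\tfrac12\,|\E\nabla^2\phi(G)|^2\le\E|\phi(G)|^2\,.
\]
Apply it to $\phi=a_s(y+\sqrt{s-r}\,\cdot\,)-a_r(y)$ and integrate over $y\sim p_r$. Since $s-r\ge t$, \eqref{eq:mmse} gives
\begin{equation}\label{eq:hermite}
\|P_{s-r}a_s-a_r\|_r^2+t\,\|\nabla P_{s-r}a_s\|_r^2+\frac{t^2}2\,\|\nabla^2P_{s-r}a_s\|_r^2\le\se_A(3t)-\se_A(r)\,.
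\end{equation}
Taking $r=t$ and averaging over $s$ proves the first three bounds.

Next, $(\partial_t+\frac12\Delta)P_{s-t}a_s=0$, so
\[
(\partial_t+\tfrac12\Delta)\,\hat a_t=\frac1t\,\bigl(3P_{2t}a_{3t}-2P_ta_{2t}-\hat a_t\bigr)\,.
\]
The coefficients sum to zero, and each of the three functions is within $\kappa$ of $a_t$. The norm of this expression is therefore at most $6\kappa/t$. By \eqref{eq:bochner}, $\|\nabla^*\nabla\hat a\|_t\le\sqrt3\,\kappa/t$. The last bound now follows from \eqref{eq:D}.
\end{proof}

\subsection{Warm-up: The cost of stopping early}

Replacing $\KM^\mu$ by $\Phi_t$ can cost $\sqrt{dt}$ in $L^2(\gamma)$. If we denoise after stopping, the dimension disappears.

\begin{lemma}\label{lem:stop}
Let $\mu$ be finitely supported, and let $A=g(\xi)$ for any function $g$. Then
\[
\|g\circ\KM^\mu-a_t\circ\Phi_t\|_{L^2(\gamma)}\le4\sqrt{\se_A(3t)}\qquad\text{for all }t>0\,.
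\]
\end{lemma}

\begin{proof}
Put $E\deq\sqrt{\se_A(3t)}$ and $\phi_r\deq\frac1t\int_{2t}^{3t}P_{s-r}a_s\dd s$ for $0\le r\le t$. This function is bounded and continuous on $[0,t]\times\R^d$, and $(\partial_r+\frac12\Delta)\phi_r=0$. By \eqref{eq:D}, \eqref{eq:bochner}, and \eqref{eq:hermite},
\[
\|\sD\phi\|_r=\tfrac12\,\|\nabla^*\nabla\phi\|_r\le\frac E2\,\Bigl(\frac1{\sqrt{rt}}+\frac{\sqrt2}t\Bigr)\,.
\]
Integrating over $(0,t)$ and using \eqref{eq:transport} gives $\|\phi_0\circ\KM^\mu-\phi_t\circ\Phi_t\|_{L^2(\gamma)}\le2E$.

At one end, $\phi_t=\hat a_t$ is within $E$ of $a_t$ in $L^2(p_t)$. At the other, $P_sa_s(\xi)-g(\xi)=\E[a_s(Y_s)-A\mid\xi]$, so $\phi_0$ is within $E$ of $g$ in $L^2(\mu)$.
\end{proof}

\subsection{Weak stability for arbitrary targets}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\mu,\nu\in\cP_2(\R^d)$, and let $\eps>0$ satisfy $W_2(\mu,\nu)\le\eps$. Then
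\begin{equation}\label{eq:main1}
\sd(\KM^\mu,\KM^\nu)\le600\,\eps\,\sqrt{1+\sR_\mu(\eps)}\,.
\end{equation}
If $f,g$ are $1$-Lipschitz and $g(x)$ depends only on the orthogonal projection of $x$ onto a subspace of dimension $k\ge1$, then
\begin{equation}\label{eq:main2}
|\sC^\mu(f,g)-\sC^\nu(f,g)|\le600\,\eps\,\sqrt{k\,\log\Bigl(e+\frac{\sqrt{\Var_\mu g}}{\eps\sqrt k}\Bigr)}\,.
\end{equation}
\end{theorem}

The constant has not been optimized. In \eqref{eq:main2} one may always take $k=d$, and $f$ may depend on the entire seed even when $k=1$.

\subsubsection{Variation of the seed along a geodesic}

Suppose for now that $\mu,\nu$ are finitely supported. Suppose also that $f,g$ are smooth and $1$-Lipschitz, with bounded derivatives of every positive order, and that $\int f\dd\gamma=0$. In particular, $\|f\|_{L^2(\gamma)}\le1$. Let $(X,X+V)$ be an optimal coupling of $\mu$ and $\nu$, and put
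\[
W\deq\|V\|_2=W_2(\mu,\nu)\,,\qquad\xi\deq X+\lambda V\quad(0\le\lambda\le1)\,.
\]
All the objects attached to $\xi$ now depend on $\lambda$, which we suppress from the notation. Let $v_t$ and $\hat v_t$ be the functions $a_t$ and $\hat a_t$ for $A=V$. Differentiating the Gaussian mixture gives $\partial_\lambda p_t=-\nabla\cdot(p_tv_t)$, that is,
\[
h_t\deq\partial_\lambda\log p_t=\nabla^*v_t\,.
\]
Fix a horizon $\tau>0$. For $0<t\le\tau$, define
\[
u_t(y)\deq f\Bigl(\frac{\Phi_{\tau\gets t}(y)}{\sqrt\tau}\Bigr)\,,\qquad w_t\deq\partial_\lambda u_t+\langle v_t,\nabla u_t\rangle\,.
\]
For large $\tau$, $u_t(y)$ is approximately the value of $f$ at the seed of the trajectory through $y$. The function $w_t$ is its rate of change when $y$ moves with the target. By construction and by \eqref{eq:lip},
\begin{equation}\label{eq:u}
\sD u=0\,,\qquad|\nabla u_t|\le t^{-1/2}\,,\qquad\partial_\lambda u_\tau=0\,.
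\end{equation}

\begin{lemma}\label{lem:variation}
For a time-dependent vector field $F$, set
\[
\chi^F\deq\nabla^*(v-F)\,,\qquad\Omega^F\deq\tfrac12\,\nabla\chi^F+\tfrac12\,\nabla^*\bigl((\nabla F)^\top\bigr)+\sD F\,.
\]
Then
\begin{equation}\label{eq:variation}
\sD\bigl(\partial_\lambda u+\langle F,\nabla u\rangle\bigr)=\langle\Omega^F,\nabla u\rangle\,,\qquad\sD\chi^F=-\nabla^*\Omega^F\,.
\end{equation}
In particular,
\begin{equation}\label{eq:Dw}
\sD w=\langle\nabla^*M,\nabla u\rangle\,,\qquad\text{where }M\deq\tfrac12\,\bigl((\nabla v)^\top-\nabla v\bigr)\,.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:comm}, $\Omega^F=\frac12\nabla h+\frac12HF+\sD F$. Differentiating $\sD u=0$ in $\lambda$ and in $y$ gives
\[
\sD\partial_\lambda u=\tfrac12\,\langle\nabla h,\nabla u\rangle\,,\qquad\sD\nabla u=\tfrac12\,H\nabla u\,.
\]
The first identity in \eqref{eq:variation} follows from the product rule. Since $hp=\partial_\lambda p$ solves the heat equation, \eqref{eq:ratio} gives $\sD h=-\frac12\nabla^*\nabla h$. Subtracting \eqref{eq:Ddiv} yields the second identity. For \eqref{eq:Dw}, take $F=v$ and use $\sD v=-\frac12\nabla^*\nabla v$.
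\end{proof}

The next proposition is the key estimate. Its first bound just fails to be square integrable at $t=0$. The second shows that the first can be nearly attained at only a few scales.

\begin{proposition}\label{prop:square}
For all $\lambda\in[0,1]$ and $0<t\le\tau$,
\[
\|w\|_t\le\frac{11\,W}{\sqrt t}\,,\qquad\Bigl(\int_0^\tau\|w\|_s^2\dd s\Bigr)^{1/2}\le21\,W\,.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:variation} with $F=\hat v$, and write $\chi=\chi^F$ and $\Omega=\Omega^F=\frac12\nabla\chi+\Xi$. By Lemma~\ref{lem:smooth} and \eqref{eq:bochner},
\[
\|\Xi\|_t\le\frac{8\kappa_V(t)}t\,,\qquad\|\chi\|_t^2\le\frac{3\kappa_V(t)^2}t+2\,\|\nabla v\|_t^2\,.
\]
Hence \eqref{eq:sum} gives
\[
\int_0^\infty t\,\|\Xi\|_t^2\dd t\le71\,W^2\,,\qquad\int_0^\infty\|\chi\|_t^2\dd t\le6\,W^2\,.
\]
The equation for $\chi$ in \eqref{eq:variation} yields the energy inequality
\[
\frac{\mathrm d}{\mathrm dt}\,\|\chi\|_t^2=-2\int\langle\nabla\chi,\Omega\rangle\,p_t=-4\int\langle\Omega-\Xi,\Omega\rangle\,p_t\le-2\,\|\Omega\|_t^2+2\,\|\Xi\|_t^2\,.
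\]
Multiply by $t$ and integrate over $[t_0,t_1]$. Dropping the boundary term at $t_1$, we obtain
\[
2\int_{t_0}^{t_1}t\,\|\Omega\|_t^2\dd t\le t_0\,\|\chi\|_{t_0}^2+6W^2+142W^2\,.
\]
Since $\|\chi\|_t^2$ is integrable, $\liminf_{t_0\searrow0}t_0\|\chi\|_{t_0}^2=0$. Therefore
\begin{equation}\label{eq:Omega}
\int_0^\infty t\,\|\Omega\|_t^2\dd t\le(9W)^2\,.
\end{equation}

Now let $\widetilde w\deq\partial_\lambda u+\langle\hat v,\nabla u\rangle$. By \eqref{eq:u}, \eqref{eq:variation}, and Lemma~\ref{lem:smooth},
\[
\|\widetilde w\|_\tau\le\frac W{\sqrt\tau}\,,\qquad\|\sD\widetilde w\|_s\le\frac{\|\Omega\|_s}{\sqrt s}\,,\qquad\|w-\widetilde w\|_t\le\frac{\kappa_V(t)}{\sqrt t}\,.
\]
Thus \eqref{eq:transport} gives
\[
\|w\|_t\le\frac W{\sqrt\tau}+\frac{\kappa_V(t)}{\sqrt t}+\int_t^\infty\sqrt s\,\|\Omega\|_s\,\frac{\mathrm ds}s\,.
\]
The first claim follows from $\kappa_V\le W$, Cauchy--Schwarz, and \eqref{eq:Omega}. For the second, use \eqref{eq:sum} and Hardy's inequality $\int_0^\infty(\int_t^\infty\phi(s)\,s^{-1}\dd s)^2\dd t\le4\int_0^\infty\phi^2$. The three terms have $L^2(0,\tau)$ norms at most $W$, $\sqrt{\log3}\,W$, and $18W$.
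\end{proof}

\subsubsection{Proof via a bilinear estimate}

\begin{proposition}\label{prop:master}
In the setting above, for every $t>0$,
\[
|\sC^\mu(f,g)-\sC^\nu(f,g)|\le W+\bigl(280\,W+14\sqrt t\,\bigr)\sqrt J\,,\qquad
J\deq\sup_{0\le\lambda\le1}\int_t^\infty\se_{g(\xi)}(s)\,\frac{\mathrm ds}{s^2}\,.
\]
\end{proposition}

\begin{proof}
Take $A=g(\xi)$. Since $\se_A$ is nondecreasing and $\kappa_A(s)^2\le\se_A(3s)$,
\begin{equation}\label{eq:J}
\se_A(t)\le tJ\,,\qquad\se_A(3t)\le3tJ\,,\qquad\int_t^\infty\kappa_A(s)^2\,\frac{\mathrm ds}{s^2}\le3J\,.
\end{equation}
For $\tau>t$, consider
\[
\Lambda(\lambda)\deq\E[u_t(Y_t)\,g(\xi)]=\int u_ta_t\,p_t=\E\Bigl[f\Bigl(\frac{\Phi_\tau(Z)}{\sqrt\tau}\Bigr)\,a_t(\Phi_t(Z))\Bigr]\,.
\]
Below, $o(1)$ denotes terms that vanish as $\tau\to\infty$, uniformly in $\lambda$. By \eqref{eq:integral}, Lemma~\ref{lem:stop}, and \eqref{eq:J},
\begin{equation}\label{eq:ends}
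|\Lambda(0)-\sC^\mu(f,g)|+|\Lambda(1)-\sC^\nu(f,g)|\le8\sqrt{3tJ}+o(1)\,.
\end{equation}

Differentiate the first expression for $\Lambda$, using $\partial_\lambda Y_t=\partial_\lambda\xi=V$. Since $V-v_t(Y_t)$ is centered given $Y_t$,
\begin{align*}
\Lambda'(\lambda)&=\E\bigl[u_t(Y_t)\,\langle\nabla g(\xi),V\rangle\bigr]+\E\bigl[\langle\nabla u_t(Y_t),V-v_t(Y_t)\rangle\,(A-a_t(Y_t))\bigr]\\
&\qquad+\int w_t\,(a_t-\hat a_t)\,p_t+\int w_t\hat a_t\,p_t\,.
\end{align*}
The variable $u_t(Y_t)$ has the law of $f(Y_\tau/\sqrt\tau)$, so the first term is at most $W+o(1)$ in absolute value. By \eqref{eq:u} and \eqref{eq:J}, the second is at most $W\sqrt J$. By Proposition~\ref{prop:square} and Lemma~\ref{lem:smooth}, the third is at most $11W\sqrt{3J}$.

For the fourth, let $\mathcal B(s)\deq\int w_s\hat a_s\,p_s$, and note that $|\mathcal B(\tau)|\le11W\|A\|_2/\sqrt\tau=o(1)$. By \eqref{eq:transport} and \eqref{eq:Dw},
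\[
\mathcal B'(s)=\int w\,(\sD\hat a)\,p_s+\int\hat a\,\langle\nabla^*M,\nabla u\rangle\,p_s\,.
\]
Integrate the last term by parts. We have no bound on $\nabla^2u$, but it drops out because $M$ is antisymmetric:
\begin{equation}\label{eq:divcurl}
\int\hat a\,\langle\nabla^*M,\nabla u\rangle\,p_s=\sum_{i,j}\int M_{ij}\,\partial_j(\hat a\,\partial_iu)\,p_s=\int\langle\nabla u,M\nabla\hat a\rangle\,p_s\,.
\end{equation}
Since $|M|\le|\nabla v|$, Lemma~\ref{lem:smooth} and \eqref{eq:u} give
\[
|\mathcal B'(s)|\le\bigl(7\,\|w\|_s+\|\nabla v\|_s\bigr)\,\frac{\kappa_A(s)}s\,.
\]
By Cauchy--Schwarz, Proposition~\ref{prop:square}, \eqref{eq:sum}, and \eqref{eq:J}, we get $|\mathcal B(t)|\le148W\sqrt{3J}+o(1)$.

Altogether, $|\Lambda'(\lambda)|\le W+280W\sqrt J+o(1)$. Integrate over $\lambda$, add \eqref{eq:ends}, and let $\tau\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
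We first stay in the setting above, and choose $t=\eps^2$. Proposition~\ref{prop:master} gives
\begin{equation}\label{eq:master}
|\sC^\mu(f,g)-\sC^\nu(f,g)|\le\eps\,\bigl(1+294\sqrt J\bigr)\,.
\end{equation}

For \eqref{eq:main1}, let $\widetilde X$ satisfy $\|X-\widetilde X\|_2\le\eps$. We can realize it so that it is conditionally independent of $V$ given $X$, and so that $B$ is independent of $(X,V,\widetilde X)$. By the chain rule and data processing,
\[
I(\xi;Y_t)\le I(\widetilde X;Y_t)+I(\xi;Y_t\mid\widetilde X)\le I(\widetilde X;X)+\frac{\E|\xi-\widetilde X|^2}{2t}\,.
\]
Here we bounded the conditional information by the expected relative entropy of $\cN(\xi,tI)$ with respect to $\cN(\widetilde X,tI)$. Since $\|\xi-\widetilde X\|_2\le2\eps$, optimizing over $\widetilde X$ gives $I(\xi;Y_t)\le\sR_\mu(\eps)+2$. The estimator $g(\bar x_s(Y_s))$ shows that $\se_{g(\xi)}\le\se_\xi$. Hence \eqref{eq:immse} gives $J\le2\sR_\mu(\eps)+4$, and \eqref{eq:master} yields the bound in \eqref{eq:main1}.

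For \eqref{eq:main2}, put $\sigma\deq\sqrt{\Var_\mu g}$. The estimators $g(Y_s)$ and $\E g(X)$ show that $\se_{g(\xi)}(s)\le\min\{ks,(\sigma+\eps)^2\}$. Integrating,
\[
J\le k\,\Bigl(1+\log_+\frac{(\sigma+\eps)^2}{k\eps^2}\Bigr)\le3k\log\Bigl(e+\frac\sigma{\eps\sqrt k}\Bigr)\,,
\]
and we conclude again by \eqref{eq:master}.

Mollification removes the smoothness assumptions on $f$ and $g$, and centering $f$ does not change the covariances. For general targets, take an optimal coupling $(X,X')$. Choose finitely valued functions $X_n$ of $X$ and $X_n'$ of $X'$ that converge to $X$ and $X'$ in $L^2$, and call their laws $\mu_n,\nu_n$. Set
\[
\eps_n\deq\eps+\|X_n-X\|_2+\|X_n'-X'\|_2\,.
\]
Then $W_2(\mu_n,\nu_n)\le\eps_n$, and data processing gives $\sR_{\mu_n}(\eps_n)\le\sR_\mu(\eps)$. Apply the two bounds to $(\mu_n,\nu_n,\eps_n)$ and pass to the limit using Lemma~\ref{lem:flow}.
\end{proof}

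\subsection{Some consequences}

In this section $W\deq W_2(\mu,\nu)>0$, and $\nu\in\cP_2(\R^d)$ is arbitrary.

\paragraph{General and low-dimensional targets.}
The choice $\widetilde X=X+B_{\eps^2/d}$ gives $\sR_\mu(\eps)\le\frac d2\log(1+\tr\Cov(\mu)/\eps^2)$. Thus $\sd(\KM^\mu,\KM^\nu)=O(W\sqrt{\log(1/W)})$ as $W\to0$, at every $\mu\in\cP_2(\R^d)$. If the support of $\mu$ can be covered by $N(\eps)$ balls of radius $\eps$, then $\sR_\mu(\eps)\le\log N(\eps)$, and the ambient dimension plays no role.

\paragraph{Empirical measures.}
If $\mu$ has at most $N$ atoms, then
\begin{equation}\label{eq:atoms}
\sd(\KM^\mu,\KM^\nu)\le600\,\sqrt{1+\log N}\;W\,,
\end{equation}
whatever their weights and mutual distances. This applies in particular when $\mu$ is the empirical measure of $N$ samples from $\nu$.

\paragraph{Noisy seeds.}
Let $(Q_s)_{s\ge0}$ be the Ornstein--Uhlenbeck semigroup. If $|\phi|\le1$, then $Q_s\phi$ is $(e^{2s}-1)^{-1/2}$-Lipschitz. By duality, every $1$-Lipschitz $g$ satisfies
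\[
\|Q_s(g\circ\KM^\mu)-Q_s(g\circ\KM^\nu)\|_{L^1(\gamma)}\le W+\frac{\sd(\KM^\mu,\KM^\nu)}{\sqrt{e^{2s}-1}}\,.
\]
So averaging over any fixed amount of noise in the seed gives near-Lipschitz stability in a strong norm.

\paragraph{Lipschitz maps without \eqref{theta}.}
Suppose only that $\KM^\mu$ is $L$-Lipschitz. For a unit vector $\mathbf n$, let $U\deq\langle\mathbf n,\KM^\mu\rangle$ and $U'\deq\langle\mathbf n,\KM^\nu\rangle$. Their means and their standard deviations differ by at most $W$, and $\Var U\le L^2$. Write $\Var(U-U')=\Var U'-\Var U+2\Cov(U,U-U')$, and apply \eqref{eq:main2} with $f=U/L$ and $k=1$. This gives a dimension-free bound of Gigli's type in each direction:
\[
\|\langle\mathbf n,\KM^\mu-\KM^\nu\rangle\|_{L^2(\gamma)}^2\le2W^2+1202\,LW\sqrt{\log(e+L/W)}\,.
\]

\subsection{A matching lower bound}

Let $\omega(x)\deq\min\{1,\,x\sqrt{\log(e+1/x)}\}$ for $x>0$.

\begin{theorem}\label{thm:sharp}
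There is a universal constant $c>0$ such that the following holds for all $d\ge2$.
\begin{enumerate}
\item For every $\eps>0$, with $\mu,\nu$ ranging over probability measures on the unit ball,
\[
c\,\omega(\eps\sqrt d)\le\sup_{W_2(\mu,\nu)\le\eps}\sd(\KM^\mu,\KM^\nu)\le600\,\omega(\eps\sqrt d)\,.
\]
\item For every $N\ge2$, with $\mu,\nu$ ranging over probability measures with at most $N$ atoms,
\[
c\,\sqrt{\log N}\le\sup_{\mu\ne\nu}\frac{\sd(\KM^\mu,\KM^\nu)}{W_2(\mu,\nu)}\le600\,\sqrt{1+\log N}\,.
\]
\end{enumerate}
\end{theorem}

In dimension one the map is the monotone rearrangement, so $\sd(\KM^\mu,\KM^\nu)\le W_2(\mu,\nu)$. For $d\ge2$ we do not compute the map in our example. We use instead an exact formula for covariances with the seed.

\begin{lemma}\label{lem:formula}
Let $\xi\sim\nu$ be finitely valued, and let $T\deq\KM^\nu(Z)$. For every real function $g$,
\[
\E[g(T)\,Z]=\int_0^\infty\E\bigl[g(T)\,\bigl(T-\bar x_t(\Phi_t(Z))\bigr)\bigr]\,\frac{\mathrm dt}{2t^{3/2}}\,.
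\]
\end{lemma}

\begin{proof}
Let $A=g(\xi)$, and write $\Phi_t$ for $\Phi_t(Z)$. Estimating $\xi$ by the atom nearest to $Y_t$ shows that $\se_\xi(t)$ and $\se_A(t)$ vanish faster than any power of $t$ as $t\searrow0$. By Lemma~\ref{lem:stop}, so do $\|T-\bar x_t(\Phi_t)\|_2$ and $\|g(T)-a_t(\Phi_t)\|_2$. In particular, the integral converges absolutely. By \eqref{eq:integral},
\[
Z=\frac{\Phi_t-T}{\sqrt t}+\int_t^\infty\bigl(T-\bar x_s(\Phi_s)\bigr)\,\frac{\mathrm ds}{2s^{3/2}}\,.
\]
It remains to show that $\E[g(T)\,(\Phi_t-T)]=o(\sqrt t)$. Up to an error $o(\sqrt t)$, this expectation equals
\[
\E\bigl[a_t(Y_t)\,(Y_t-\bar x_t(Y_t))\bigr]=\E[a_t(Y_t)\,B_t]=\E\bigl[(a_t(Y_t)-A)\,B_t\bigr]\,,
\]
whose norm is at most $\sqrt{dt\,\se_A(t)}$.
\end{proof}

To obtain the factor $\sqrt d$, we hide a sign in a code whose words are $\sqrt m$ apart in $\R^m$, in such a way that noise of constant size per coordinate erases it. The proof is in Appendix~\ref{app:code}.

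\begin{lemma}\label{lem:code}
For every $m\ge1$ there are $c_1,\dotsc,c_K\in\{\pm1\}^m$, with $|\langle c_i,c_j\rangle|\le m/2$ for $i\ne j$, that have the following property. If $\sigma\in\{\pm1\}$ and $\iota\in\{1,\dotsc,K\}$ are uniform, $G\sim\cN(0,I_m)$, and the three are independent, then
\[
\bigl\|\E[\sigma\mid b\,\sigma c_\iota+G]\bigr\|_2\le4b\qquad\text{for all }b>0\,.
\]
For $m=1$ one can take $K=1$ and $c_1=1$.
\end{lemma}

\paragraph{The targets.}
Fix integers $1\le m\le d-1$ and $n\ge1$, a ratio $0<\vartheta\le\frac19$ to be chosen later, and an amplitude $0<\eta\le\vartheta^{n-1}$. Let $\zeta_j=\sigma_jc_{\iota_j}$, $0\le j<n$, be independent copies of the signed word in Lemma~\ref{lem:code}. We call them digits, and view them as vectors in the first $m$ coordinates of $\R^d$. With $\rho\deq1/(3\sqrt m)$, let $\mu$ and $\nu$ be the laws of
\[
X\deq\rho\sum_{j<n}\vartheta^j\zeta_j\qquad\text{and}\qquad\xi\deq X+\rho\eta\,\Bigl(\sum_{j<n}\sigma_j\Bigr)\,e_d\,.
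\]
Thus each generation of a Cantor set is displaced transversally by the same amount. Both measures live in the unit ball, and
\begin{equation}\label{eq:Wex}
W_2(\mu,\nu)\le\frac{\eta\sqrt n}{3\sqrt m}\,.
\end{equation}

Distinct signed words are at distance between $\sqrt m$ and $2\sqrt m$. If two digit strings first differ at position $j$, the corresponding values of $X$ are therefore at least $\frac34\rho\sqrt m\,\vartheta^j=\vartheta^j/4$ apart. Hence each $\sigma_j$ is a function of $X$, and
\[
g\deq\frac19\sum_{j<n}\vartheta^j\sigma_j
\]
is a $1$-Lipschitz function of $X$, since it changes by at most $\frac19\cdot\frac94\vartheta^j$ between two such strings. Extend $g$ to a $1$-Lipschitz function of the first $m$ coordinates, and let $f(z)\deq z_d$.

\begin{proposition}\label{prop:lower}
If $\vartheta$ is a sufficiently small universal constant, then $\sC^\mu(f,g)=0$ and $\sC^\nu(f,g)\ge\eta n/288$.
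\end{proposition}

\begin{proof}
The last coordinate vanishes on the support of $\mu$, so Lemma~\ref{lem:formula} gives $\sC^\mu(f,g)=0$. From now on, the flow is that of $\nu$. Let $\bar\sigma_{j,t}(y)\deq\E[\sigma_j\mid Y_t=y]$, and put
\[
S_j\deq\sigma_j(\KM^\nu(Z))\,,\qquad S_j^t\deq\bar\sigma_{j,t}(\Phi_t(Z))\,,\qquad\beta\deq\rho/\sqrt t\,,\qquad b_j\deq\beta\vartheta^j\,.
\]
The $S_j$ are independent uniform signs, and $|S_j^t|\le1$. In the variable $\beta$, Lemma~\ref{lem:formula} reads
\begin{equation}\label{eq:matrix}
\sC^\nu(f,g)=\frac\eta9\sum_{j,k<n}\mathcal E_{jk}\,,\qquad
\mathcal E_{jk}\deq\vartheta^j\int_0^\infty\E\bigl[S_j\,(S_k-S_k^t)\bigr]\dd\beta\,.
\end{equation}
The sign $\sigma_k$ is invisible when $b_k$ is small, and can be decoded when $b_k$ is large. More precisely, Appendix~\ref{app:digits} shows that
\begin{equation}\label{eq:digits}
\|S_k^t\|_2\le8b_k\,,\qquad\se_{\sigma_k}(t)\le8\,e^{-b_k^2/64}\,.
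\end{equation}
Together with Lemma~\ref{lem:stop}, the second bound gives
\begin{equation}\label{eq:digits2}
\|S_k-S_k^t\|_2\le12\,e^{-b_k^2/400}\,.
\end{equation}
We show that the diagonal dominates in \eqref{eq:matrix}. Below, $C_0$ is a universal constant.

If $k=j$, the integrand is $1-\E[S_jS_j^t]\ge(1-8b_j)_+$. Thus $\mathcal E_{jj}\ge\frac1{16}$.

If $k<j$, then \eqref{eq:digits2} gives $|\mathcal E_{jk}|\le C_0\,\vartheta^{j-k}$.

If $k>j$, the integrand is $-\E[S_jS_k^t]$, which is at most $8b_k$ in absolute value. For a second bound, use $\Phi_t(Z)\sim p_t$ and $\E[\sigma_j\sigma_k]=0$ to write
\[
\E[S_jS_k^t]=\E\bigl[(S_j-S_j^t)\,S_k^t\bigr]+\E\bigl[(\bar\sigma_{j,t}(Y_t)-\sigma_j)\,\sigma_k\bigr]\,.
\]
By \eqref{eq:digits} and \eqref{eq:digits2}, this is at most $15\,e^{-b_j^2/400}$ in absolute value. The geometric mean of the two bounds gives
\[
|\mathcal E_{jk}|\le\int_0^\infty\bigl(120\,\vartheta^{k-j}\,b\,e^{-b^2/400}\bigr)^{1/2}\dd b\le C_0\,\vartheta^{(k-j)/2}\,.
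\]

Each row of $(\mathcal E_{jk})$ thus sums to at least $\frac1{16}-3C_0\sqrt\vartheta$. This is at least $\frac1{32}$ when $\vartheta$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
On the unit ball, every $1$-Lipschitz function has variance at most $1$. The upper bound in the first part follows from \eqref{eq:main2} with $k=d$, together with $\sd\le2$. The upper bound in the second part is \eqref{eq:atoms}.

For the first lower bound, set
\[
x\deq\min\{1,\eps\sqrt d\}\,,\qquad m\deq d-1\,,\qquad n\deq1+\Bigl\lfloor\frac{\log(1/x)}{\log(1/\vartheta)}\Bigr\rfloor\,,\qquad\eta\deq\frac x{\sqrt n}\,.
\]
Then $\eta\le x\le\vartheta^{n-1}$, and \eqref{eq:Wex} gives $W_2(\mu,\nu)\le\eps$. By Proposition~\ref{prop:lower}, $\sd(\KM^\mu,\KM^\nu)\ge x\sqrt n/288\ge c\,\omega(\eps\sqrt d)$.

For the second, take $m=1$ and $n=\lfloor\log_2N\rfloor$. Both targets have $2^n$ atoms, and the ratio is at least $\sqrt n/96$.
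\end{proof}

\subsection{Comparison with optimal transport}\label{sec:ot}

\begin{proposition}\label{prop:ot}
For every even $n\ge4$ there are probability measures $\mu,\nu$ on the disc of radius $2$ in $\R^2$, with $n+2$ atoms each, such that
\[
W_2(\mu,\nu)\le\frac{18}{n^2}\,,\qquad\sd(\OT^\mu,\OT^\nu)\ge\frac1{18n}\,.
\]
\end{proposition}

\begin{proof}
Let $q(z)\deq\frac1n\min\{n+1,\max\{0,\lceil nz\rceil\}\}$, and let $\mu$ be the law of $(q(Z_1),0)$. Since $q$ is nondecreasing, $\OT^\mu(z)=(q(z_1),0)$. Obtain $\nu$ by lifting the atoms at $i/n$, for $i\in\{2,4,\dotsc,n\}$, to height $\eta\deq18/n^2$. Then $W_2(\mu,\nu)\le\eta$. Let $g$ be a $1$-Lipschitz function of $x_1$ that equals $1/n$ at the lifted atoms and $0$ at the others. Let $f(z)\deq z_2$. The covariance for $\OT^\mu$ is zero.

We build a competitor $U$ that transports $\gamma$ to $\nu$. Outside $\{0<z_1\le1\}$, set $U\deq\OT^\mu$. On the strip $\{2l-2<nz_1\le2l\}$, send $z$ to the lifted atom with index $2l$ if $z_2>r_l$, and otherwise to the atom with index $2l-1$. Choose $r_l$ to give these atoms their correct masses. The Gaussian density decreases on $[0,1]$ by a factor less than $2$, so $\mathbb P(Z_2>r_l)\in[\frac13,\frac12]$. Hence $0\le r_l\le\frac12$ and $\E[Z_2\mathbf 1_{Z_2>r_l}]\ge\frac13$. Since $\mathbb P(0<Z_1\le1)\ge\frac13$,
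\[
\E[Z_2U_2]\ge\eta/9\,.
\]
On each strip, $U_1-q(Z_1)$ has mean zero and is bounded by $1/n$, and $Z_1$ is within $1/n$ of the midpoint. Therefore $\E[Z_1U_1]\ge\E[Z_1q(Z_1)]-n^{-2}$.

Let $T\deq\OT^\nu(Z)$. Optimality gives $\E\langle Z,T\rangle\ge\E\langle Z,U\rangle$, and monotone rearrangement gives $\E[Z_1T_1]\le\E[Z_1q(Z_1)]$. It follows that $\E[Z_2T_2]\ge\eta/9-n^{-2}=\eta/18$. Since $g(T)=T_2/(n\eta)$, we get $\Cov(Z_2,g(T))\ge1/(18n)$.
\end{proof}

\begin{remark}
The comparison is reversed if $g$ is required to be linear. Let $g=\langle\mathbf n,\cdot\rangle$ with $|\mathbf n|=1$, and let $f$ be centered and $1$-Lipschitz. Gaussian integration by parts and \eqref{eq:potentials} give
\[
\bigl|\E[f\,\langle\mathbf n,\OT^\mu-\OT^\nu\rangle]\bigr|=\bigl|\E[(\psi_\mu-\psi_\nu)\,(f\,\langle\mathbf n,Z\rangle-\partial_{\mathbf n}f)]\bigr|\le\sqrt2\,W_2(\mu,\nu)\,,
\]
because the second factor has squared norm $\E f^2+\E(\partial_{\mathbf n}f)^2\le2$. The Kim--Milman map satisfies no such bound. For $m=1$, the functions in Proposition~\ref{prop:lower} can be taken to be $f(z)=z_d$ and $g(x)=x_1/3$. Thus, already in the plane, the matrix $\E[\KM^\mu(Z)\,Z^\top]$ is not a Lipschitz function of $\mu$. On the unit disc, its modulus of continuity has exact order $\eps\sqrt{\log(1/\eps)}$.
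\end{remark}

\appendix

\section{Properties of the flow map}\label{app:flow}

We use the following facts from \citet[Lemmas~2.3, A.3, and B.1, and their proofs]{CEP26}. They concern the map $\KM^\mu_{s\gets}$ from $\gamma$ to $q_s^\mu$, where $s>0$.
\begin{itemize}
\item If $\mu$ satisfies \eqref{theta}, this map is the locally uniform limit of the reverse Ornstein--Uhlenbeck flow from time $S$ to time $s$, as $S\to\infty$. It satisfies
\begin{equation}\label{eq:ouflow}
\KM^\mu_{s\gets}(z)=z+\int_s^\infty\nabla\log\frac{q_r^\mu}{\gamma}\bigl(\KM^\mu_{r\gets}(z)\bigr)\dd r\,.
\end{equation}
\item Every $\mu\in\cP_2(\R^d)$ is a $W_2$ limit of measures $\mu_n$ satisfying \eqref{theta}. Along any such sequence, $\KM^{\mu_n}_{s\gets}\to\KM^\mu_{s\gets}$ in $L^2(\gamma)$.
\item The curve $s\mapsto\KM^\mu_{s\gets}$ in $L^2(\gamma)$ has speed at most $e^{-s}\|\xi\|_2+\sqrt d\,e^{-2s}(1-e^{-2s})^{-1/2}$, where $\xi\sim\mu$. Its limit at $s=0$ is $\KM^\mu$.
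\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Let $\mu_n\to\mu$ in $W_2$, and fix $s>0$. Choose $\mu_n'$ satisfying \eqref{theta} with
\[
W_2(\mu_n,\mu_n')+\|\KM^{\mu_n}_{s\gets}-\KM^{\mu_n'}_{s\gets}\|_{L^2(\gamma)}\le1/n\,.
\]
The second fact shows that $\KM^{\mu_n}_{s\gets}\to\KM^\mu_{s\gets}$. By the third, $\|\KM^\mu-\KM^\mu_{s\gets}\|_{L^2(\gamma)}\le s\|\xi\|_2+\sqrt{2ds}$, and likewise for $\mu_n$, whose second moments are bounded. Letting $s\searrow0$ proves continuity.

Now let $\mu$ be finitely supported. The posterior covariances are then bounded, so Tweedie's identity shows that $q_r^\mu$ satisfies \eqref{theta} for every $r>0$. The map $\KM^{q_r^\mu}_{s\gets}$ is the limit of the reverse flows of $\mu$ stopped at time $r+s$, so it depends only on $r+s$. Letting $r\searrow0$ and using the last two facts identifies $\KM^\mu_{s\gets}$ with the limiting flow stopped at time $s$. In particular, \eqref{eq:ouflow} holds for $\mu$.

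Set $\Phi_t\deq e^s\,\KM^\mu_{s\gets}$ with $t=e^{2s}-1$. Since $q_s^\mu$ is the law of $e^{-s}Y_t$, the map $\Phi_t$ pushes $\gamma$ to $p_t$ and solves \eqref{eq:ode}. It tends to $\KM^\mu$ in $L^2(\gamma)$ as $t\searrow0$, and $\Phi_t(z)/\sqrt t\to z$ as $t\to\infty$. Finally, \eqref{eq:tweedie} gives $\partial_t(\Phi_t/\sqrt t)=-\bar x_t(\Phi_t)/(2t^{3/2})$, which integrates to \eqref{eq:integral}.
\end{proof}

\section{Remaining proofs}

\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}

Take a maximal family in $\{\pm1\}^m$ with $|\langle c_i,c_j\rangle|\le m/2$ for $i\ne j$. By Hoeffding's inequality, each word excludes at most a fraction $2e^{-m/8}$ of the cube. Hence $K\ge e^{m/8}/2$. Define
\[
F(x)\deq\frac1{K^2}\sum_{i,j}\sinh\bigl(x\,\langle c_i,c_j\rangle\bigr)\,.
\]
If the words are multiplied by independent uniform signs, the mean of $F(x)$ is $\sinh(xm)/K$. We can therefore choose their signs so that $F(\frac1{16})\le e^{-m/16}$. Since $\sum_{i,j}\langle c_i,c_j\rangle^l=|\sum_ic_i^{\otimes l}|^2\ge0$, the function $F(x)/x$ is nondecreasing on $(0,\infty)$. Thus $F(b^2)\le16b^2e^{-m/16}$ for $b\le\frac14$.

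Given $\sigma=\pm1$, the observation has density $L_\pm(y)=e^{-b^2m/2}\,K^{-1}\sum_ie^{\pm b\langle c_i,y\rangle}$ with respect to $\cN(0,I_m)$. Since $\frac12(L_++L_-)\ge e^{-b^2m/2}$,
\[
\bigl\|\E[\sigma\mid b\,\sigma c_\iota+G]\bigr\|_2^2
=\E\,\frac{(L_+(G)-L_-(G))^2}{2\,(L_+(G)+L_-(G))}
\le\frac{e^{b^2m/2}}4\,\E\bigl(L_+(G)-L_-(G)\bigr)^2=e^{b^2m/2}F(b^2)\,.
\]
This is at most $16b^2$ for $b\le\frac14$. For larger $b$ the claim is trivial. When $m=1$ we have $K=1$, and the sign of $c_1$ does not affect $F$. \qed

\subsection{Proof of \texorpdfstring{\eqref{eq:digits}}{the digit estimates}}\label{app:digits}

We have $\|S_k^t\|_2=\|\E[\sigma_k\mid Y_t]\|_2$, and this can only increase if we also condition on all digits other than $\zeta_k$. The informative observations are then
\[
O_1=b_k\zeta_k+G\qquad\text{and}\qquad O_2=\beta\eta\,\sigma_k+G'\,,
\]
with independent standard Gaussians $G\in\R^m$ and $G'\in\R$. They are conditionally independent given $\sigma_k$, so their log-likelihood ratios add. That is, if $\E[\sigma_k\mid O_i]=\tanh\ell_i$, then
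\[
|\E[\sigma_k\mid O_1,O_2]|=|\tanh(\ell_1+\ell_2)|\le|\tanh\ell_1|+|\tanh\ell_2|\,.
\]
Lemma~\ref{lem:code}, in dimensions $m$ and $1$, gives $\|S_k^t\|_2\le4b_k+4\beta\eta\le8b_k$, since $\eta\le\vartheta^k$.

The second bound is trivial when $b_k<8$, because $\se_{\sigma_k}\le1$. Suppose that $b_k\ge8$, and decode $\zeta_0,\dotsc,\zeta_k$ in turn from the first $m$ coordinates of $Y_t$. If the digits before $j$ are correct, subtracting them and rescaling leaves $\zeta_j+r_j+G/b_j$, where the later digits contribute $|r_j|\le\sqrt m/8$. Choose the nearest signed word. An error in favor of a given word requires the component of $G$ in the direction from $\zeta_j$ to that word to exceed $b_j\sqrt m/4$. There are at most $2^m$ signed words, so the probability that the first error occurs at step $j$ is at most
\[
2^m\,e^{-mb_j^2/32}\le e^{-b_j^2/64}\,.
\]
Since $b_j\ge9^{k-j}b_k$, the sum over $j\le k$ is at most $2e^{-b_k^2/64}$. A wrong sign has squared error $4$, which gives $\se_{\sigma_k}(t)\le8e^{-b_k^2/64}$. \qed

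\end{document}
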